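\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cO}{\mathcal{O}}

\title{Sharp dimension-free iteration complexity of the cyclic block proximal gradient method with a common step-size at most $1/L$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact order of the worst-case iteration complexity of the cyclic (Gauss--Seidel) block proximal gradient method for convex composite optimization, when the bound may depend on the initial distance to a minimizer but not on the dimension or on a level set. For $p\ge2$ blocks, an $L$-Lipschitz gradient and a common step-size $\gamma/L$ with $0<\gamma\le1$, the objective error has order $k^{-\rho}$ and the best KKT residual has order $k^{-(1+\rho)/2}$. Here $\rho\in(0,1)$ is the root of an explicit equation in $p$ and $\gamma$, and no weighted average of the iterates improves these orders. For $\gamma=1$, the exponent is $4\sqrt3/7$ with two blocks and is asymptotic to $\pi/\ln p$ as $p\to\infty$. Hence the $\cO(1/k)$ weighted complexity of the semi-proximal ADMM does not extend to this Gauss--Seidel treatment of a general smooth coupling term.
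\end{abstract}

\section{Introduction}\label{sec1}

Let $\Y_1,\ldots,\Y_p$ with $p\ge2$ be real Hilbert spaces, regarded as orthogonal subspaces of their product $\Y$. We consider the convex composite optimization problem
\begin{equation}\label{prob}
 \min_{y\in\Y}\Big\{F(y):=f(y_1,\ldots,y_p)+\sum_{j=1}^p\vartheta_j(y_j)\Big\},
\end{equation}
where each $\vartheta_j\!:\Y_j\to(-\infty,+\infty]$ is closed, proper and convex, and $f\!:\Y\to\mathbb R$ is convex with an $L$-Lipschitz gradient. One source of \eqref{prob} is the ADMM (alternating direction method of multipliers). For a fixed multiplier $x$, the augmented Lagrangian of a linearly constrained problem with smooth part $f_0$ has this form with
\[
 f(y)=f_0(y)+\Big\langle x,\sum_{j}\mathcal A_j^*y_j-c\Big\rangle+\frac\beta2\Big\|\sum_j\mathcal A_j^*y_j-c\Big\|^2 .
\]
Another source is the recovery of a low-rank matrix $y_1$ and a sparse matrix $y_2$ from observations of their sum. There $\vartheta_1$ and $\vartheta_2$ are multiples of the nuclear norm and the $\ell_1$-norm, and $f$ is, for instance, a logistic or Huber loss in $y_1+y_2$.

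\medskip

In both examples it is natural to visit the blocks in turn and to use each new block at once. This Gauss--Seidel principle underlies the ADMM as well as the coordinate descent methods; see \cite{TY09,BT13} for the latter. For $\epsilon\ge0$, let $\partial_\epsilon F$ be the $\epsilon$-subdifferential of $F$, and let $\nabla_{\!j}f$ be the $j$th block of $\nabla f$. Given $y^0\in\Y$ and $\gamma\in(0,1]$, the cyclic block proximal gradient method computes, for $j=1,\ldots,p$ in this order,
\begin{equation}\label{GS}
 y_j^{k+1}=\mathop{\arg\min}_{y_j\in\Y_j}\Big\{\vartheta_j(y_j)+\ip{\nabla_{\!j}f(y_1^{k+1},\ldots,y_{j-1}^{k+1},y_j^k,\ldots,y_p^k)}{y_j}+\frac{L}{2\gamma}\|y_j-y_j^k\|^2\Big\}.
\end{equation}
In the first example, if $p=2$ and $f_0$ is separable and quadratic, then \eqref{GS} is the primal pass of the sPADMM (semi-proximal ADMM) with the proximal operators $(L/\gamma)\mathcal I-\nabla^2_{jj}f$.

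\medskip

For the sPADMM with any dual step-size below the golden ratio, Shen and Pan \cite{SP16} proved that suitable weighted averages satisfy the KKT system, written with $\epsilon$-subdifferentials, with both the residual and $\epsilon$ of order $\cO(1/k)$. Their work follows that of Monteiro and Svaiter \cite{MS13}. The golden ratio itself is treated in \cite{GMM16}, and Chen et al.\ \cite{CSYZZ26} showed that one cannot take $\epsilon=0$. The constants in \cite{SP16} involve neither the dimension nor the size of a level set.

The general $\cO(1/k)$ bounds for \eqref{GS} are of a different kind. Those of Beck and Tetruashvili \cite{BT13}, Hong et al.\ \cite{HWRL17} and Sun and Hong \cite{SH15} contain the radius of the initial level set, which may be arbitrarily larger than the distance to a minimizer, or infinite. Bounds without this radius are known under an isotonicity assumption \cite{ST13}, for two blocks with a quadratic coupling \cite{CP15}, for the symmetric Gauss--Seidel sweep on composite quadratic problems \cite{LST19}, and in expectation for randomly chosen blocks \cite{LX15}. Closest to our question, Kamri et al.\ \cite{KHG22,KGHN25} studied cyclic methods by performance estimation and computed numerical bounds, for given numbers of sweeps, under a bound on the initial distance alone. On the negative side, Sun and Ye \cite{SY16} showed that the cyclic order can lose a factor of order $p^2$ against the random order on quadratics, and Bolte and Pauwels \cite{BP22} gave a smooth convex function on which exact alternating minimization has nonconvergent iterates.

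\medskip

These results leave open whether \eqref{GS} admits a bound like that of \cite{SP16}. We show that it does not, even for two blocks, and we find the true order. Let $\rho=\rho(p,\gamma)$ be the root in $(0,1)$ of
\begin{equation}\label{rho}
 \sum_{l=1}^{p-1}(1+S_l)=\frac{4p}{\gamma},\qquad S_l:=\sqrt{1+\frac{\rho^2}{(1-\rho^2)\sin^2(\pi l/p)}}\,.
\end{equation}
It exists and is unique, since the left side increases from $2(p-1)$ to $+\infty$ with $\rho$. Fix $p\ge2$ and $\gamma\in(0,1]$, and take the worst case over all dimensions and all problems with a minimizer at distance $R$ from $y^0$. Theorem \ref{main} shows that, up to factors depending only on $p$ and $\gamma$, the objective error, the best KKT residual and the distance to that minimizer after $k$ sweeps are
\[
 LR^2k^{-\rho},\qquad LRk^{-(1+\rho)/2}\qquad{\rm and}\qquad Rk^{(1-\rho)/2},
\]
and that weighted averaging improves neither of the first two orders.

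The upper bound combines convexity inequalities between iterates, as in performance estimation \cite{DT14}, and checks the combination in the frequency domain, as in the multiplier method of \cite{ZF68,LRP16}. The lower bound uses the convex interpolation idea of \cite{THG17}. A fractional exponent caused by the competition between descent and the growth of a norm is also familiar from greedy approximation \cite{DeT96}. The main new ingredients are the multipliers of Lemma \ref{lem-mult} and Proposition \ref{prop-freq}, and the spiral of Section \ref{sec3}, which shows that they give the best exponent.

\section{Main result}\label{sec2}

The KKT system of \eqref{prob} is $0\in\partial F(y)$, that is, $0\in\nabla_{\!j}f(y)+\partial\vartheta_j(y_j)$ for all $j$. We suppose that it has a solution $y^*$ and put $R:=\|y^0-y^*\|$. Outside the statement of Theorem \ref{main} and Remark \ref{rem}, we rescale and translate so that
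\[
 L=1,\qquad y^*=0,\qquad F(y^*)=0.
\]
The letters $K$ and $\kappa$ denote positive constants that depend only on $p$ and $\gamma$ and may change from line to line. The same convention applies to $\cO(\cdot)$. We write $\ii$ for the imaginary unit and $\sum_{i<m}$ for $\sum_{i=0}^{m-1}$. Set
\[
 \delta:=\frac1{4p}\sum_{l=1}^{p-1}(S_l-S_l^{-1})>0,\qquad \mu:=\frac{p+1}{2p}\in(0,1).
\]
With sums over $l=1,\ldots,p-1$, equation \eqref{rho} gives
\begin{equation}\label{ident}
 \sum_l\frac{(1+S_l)^2}{8S_l}=\frac p\gamma-\frac{p\delta}2,\quad
 \sum_l\frac{1+S_l}{4S_l}=\frac p\gamma-p\delta,\quad
 \sum_l\frac1{8S_l\sin^2(\pi l/p)}=\frac{p\delta(1-\rho^2)}{2\rho^2}.
\end{equation}
For $\theta\in\mathbb R$, let $\theta_l:=\theta+2\pi l/p$ and $\mathcal F_m(\theta):=|\sum_{i<m}e^{\ii i\theta}|^2$. We begin by choosing the multipliers for the cocoercivity inequalities.

\begin{lemma}\label{lem-mult}
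There are $\lambda_1,\ldots,\lambda_{\lfloor p/2\rfloor}>0$ such that $u:=\sum_m\lambda_m\mathcal F_m$ satisfies $1+2u(2\pi l/p)=S_l$ for $l=1,\ldots,p-1$ and, if $p\ge3$,
\begin{equation}\label{strict}
 \max_{\theta\in\mathbb R}\ \sum_{l=0}^{p-1}\frac{(1+u(\theta_l))^2}{2(1+2u(\theta_l))}<\frac p\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $a=4\rho^2/(1-\rho^2)$ and $s=4\sin^2(\theta/2)>0$. For $t>0$, let $q=q(t)\in(0,1)$ solve $q+q^{-1}=2+t$. The substitution $t=a\sin^2\phi$ and the formula for the Poisson kernel give, respectively,
\[
 \sqrt{1+\frac as}-1=\frac1\pi\int_0^a\sqrt{\frac{a-t}t}\,\frac{dt}{s+t},\qquad
 \frac{s}{s+t}=\frac{1-q}{1+q}\sum_{m\in\mathbb Z}q^{|m|}(1-\cos m\theta).
\]
Moreover, $(1-\cos m\theta)/s=\frac12\mathcal F_{|m|}(\theta)$. At $\theta=2\pi l/p$ we may group the terms by the residue of $m$ modulo $p$. With $m_*:=\min(m,p-m)$, the required identities therefore hold for
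\[
 u:=\sum_{m=1}^{p-1}\Lambda_m\mathcal F_{m_*},\qquad
 \Lambda_m:=\frac1{4\pi}\int_0^a\sqrt{\frac{a-t}{t}}\;\frac{1-q}{1+q}\;\frac{q^m+q^{p-m}}{1-q^p}\,dt>0 .
\]

Now let $p\ge3$ and $U:=\sum_{l=1}^{p-1}u(2\pi l/p)$. By \eqref{rho}, $U=2p/\gamma-p+1\ge p+1$. Since $\sum_{l=0}^{p-1}\mathcal F_m(\theta_l)=pm$ for $m\le p$, we have
\[
 u(0)=\sum_m\Lambda_mm_*^2,\qquad U=\sum_m\Lambda_m\,m(p-m),\qquad\sum_{l=0}^{p-1}u(\theta_l)=u(0)+U .
\]
As $m_*$ increases, $\Lambda_m$ decreases and $m_*^2/(m(p-m))$ increases. Chebyshev's sum inequality with the weights $m(p-m)$ thus gives $u(0)/U\le\sum_m m_*^2/\sum_m m(p-m)$. The last ratio equals $1/2$ for odd $p$, and equals $(p^2+2)/(2p^2-2)\le3/5$ for even $p\ge4$. As $U\ge p+1$, we get $u(0)\le U-2$ in both cases. Finally, $(1+u)^2/(2+4u)<u/4+1/2$ for $u>0$. So the sum in \eqref{strict}, which is continuous and periodic, is always less than $(2U-2)/4+p/2=p/\gamma$.
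\end{proof}

We number the single block updates consecutively. Let $x^n$ be the point after $n$ of them, so that $x^{pk}=y^k$. The step from $x^n$ to $x^{n+1}$ changes the block $j(n)\in\{1,\ldots,p\}$ with $j(n)\equiv n+1\pmod p$. Write
\[
 F_n:=F(x^n),\quad g^n:=\nabla f(x^n),\quad d^n:=x^{n+1}-x^n\in\Y_{j(n)},\quad \eta^n:=g^{n+1}-g^n .
\]
Then $\|\eta^n\|\le\|d^n\|$, and the optimality condition of \eqref{GS} reads
\begin{equation}\label{opt}
 s_j^{n+1}:=-g_j^n-d^n/\gamma\in\partial\vartheta_j(x_j^{n+1})\qquad{\rm for}\ j=j(n).
\end{equation}
Keeping each block of $s^n$ fixed between its updates, we have $g^n+s^n\in\partial F(x^n)$ for $n\ge p$. For two positive integers $\nu$ and $\nu'$ to be chosen later, define
\begin{align*}
 q_n&:=-\frac{\|d^n\|^2}\gamma+\ip{\eta^n}{d^n}-\frac{\|\eta^n\|^2}2+\sum_m\lambda_m\Big\langle\sum_{i<m}\eta^{n+i},\sum_{i<m}(d^{n+i}-\eta^{n+i})\Big\rangle\\
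 &\qquad-\frac{1+u(0)}{p\nu^2}\Big\langle\frac{d^{n+\nu p}-d^n}\gamma+\sum_{i<\nu p}\eta^{n+i},\ \sum_{i=1}^\nu d^{n+ip}\Big\rangle,\\
 \Gamma^n&:=-\frac{(1-\mu)d^n+\mu d^{n+p}}\gamma+\sum_{i<p}\Big(1-\mu-\frac ip\Big)\eta^{n+i},\qquad
 \widetilde d^{\,n}:=\frac1{\nu'}\sum_{i=1}^{\nu'}d^{n+ip}.
\end{align*}

\begin{lemma}\label{lem-run}
Let $G^n:=g^n+(1-\mu)s^n+\mu s^{n+p}$. There are numbers $\psi_n\ge0$ such that the following statements hold for all $n\ge p$.
\begin{itemize}
\item[(a)] $\psi_n+\frac12\|d^n\|^2\le F_n-F_{n+1}$ and $F_{n+1}-F_n+\psi_n\le q_n$.
\item[(b)] $G^n\in\partial_{\epsilon_n}F(x^n)$ with $\epsilon_n:=\sum_{i<p}\psi_{n+i}$, and $\sum_{i=1}^pG^{n+i}_{j(n)}=p\,\Gamma^n_{j(n)}$. Moreover,
\[
 \|g^n+s^n\|\le K\sum_{i=1}^p\|d^{n-i}\|,\qquad\|G^n\|\le K\sum_{i=-p}^{p-1}\|d^{n+i}\|.
\]
\item[(c)] $F_n\le KR^2$, $\ \sum_{i\ge0}\|d^i\|^2\le KR^2$ and $\|x^n\|^2\le KnR^2$.
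\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $j=j(n)$ and $\psi_n:=\vartheta_j(x_j^n)-\vartheta_j(x_j^{n+1})+\ip{s_j^{n+1}}{d^n}\ge0$. A convex function with a $1$-Lipschitz gradient satisfies $f(x^{n+1})-f(x^n)\le\ip{g^{n+1}}{d^n}-\frac12\|\eta^n\|^2$. With \eqref{opt} and $\gamma\le1$, this gives
\[
 F_{n+1}-F_n+\psi_n\le-\|d^n\|^2/\gamma+\ip{\eta^n}{d^n}-\tfrac12\|\eta^n\|^2\le-\tfrac12\|d^n\|^2 .
\]
The other terms of $q_n$ are nonnegative. For the term with $\lambda_m$, this is the cocoercivity of $\nabla f$ between $x^n$ and $x^{n+m}$. By \eqref{opt}, the last term, with its sign, is a positive multiple of $\ip{s_j^{n+\nu p+1}-s_j^{n+1}}{x_j^{n+\nu p+1}-x_j^{n+1}}\ge0$.

(b) The definition of $\psi_n$ shows that $s_j^{n+1}\in\partial_{\psi_n}\vartheta_j(x_j^n)$. Applying this to the steps $n,\ldots,n+p-1$ gives $g^n+s^{n+p}\in\partial_{\epsilon_n}F(x^n)$, and hence $G^n\in\partial_{\epsilon_n}F(x^n)$. For any $n\ge0$, $j=j(n)$ and $1\le i\le p$, equation \eqref{opt} yields
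\begin{align*}
 g_j^{n+i}+s_j^{n+i}&=-d^n/\gamma+{\textstyle\sum_{m<i}}\,\eta_j^{n+m},\\
 G_j^{n+i}&=-\big((1-\mu)d^n+\mu d^{n+p}\big)/\gamma+{\textstyle\sum_{m<i}}\,\eta_j^{n+m}-\mu\,{\textstyle\sum_{m<p}}\,\eta_j^{n+m}.
\end{align*}
The remaining claims follow from these formulas.

(c) Each block update is a $2$-Lipschitz map that fixes $y^*=0$. So $\|x^n\|\le2^nR$ for $n\le p$, and $F_p\le\ip{g^p+s^p}{x^p}\le KR^2$ by (b). Now use (a) and the Cauchy--Schwarz inequality.
\end{proof}

The next inequality is the core of the upper bound. It concerns arbitrary sequences $\{d^n\}$ and $\{\eta^n\}$, from which $q_n$, $\Gamma^n$ and $\widetilde d^{\,n}$ are formed as above.

\begin{proposition}\label{prop-freq}
The integers $\nu$ and $\nu'$ can be chosen, depending only on $p$ and $\gamma$, so that all finitely supported sequences $d^n,z^n\in\Y_{j(n)}$ and $\eta^n\in\Y$, $n\in\mathbb Z$, satisfy
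\begin{align}
 &\sum_n\Big[(1+\rho)q_n+\ip{\Gamma^n}{z^n-\rho\widetilde d^{\,n}}+\frac\delta\rho\ip{d^n}{z^n}-\frac{\delta(1-\rho)}{2\rho^2}\|z^n\|^2\Big]\nonumber\\
 &\qquad\le K\sum_n\big[\omega_n^{-1}\|d^n\|^2+\omega_n\|z^{n+p}-z^n\|^2\big],\qquad\omega_n:=(1+|n|)^\rho.\label{freq}
\end{align}
\end{proposition}
\begin{proof}
Both sides are sums over the blocks, so we consider the components in one block. After a shift of the index by less than $p$, which changes $\omega_n$ by a bounded factor, $d^n$ and $z^n$ vanish unless $p$ divides $n$. In the complexified space, put $D(\theta)=\sum_nd^ne^{-\ii n\theta}$, and define $Z$ and $E$ in the same way from $z^n$ and $\eta^n$. Then $D$ and $Z$ have period $2\pi/p$. By Parseval's identity, each sum on the left of \eqref{freq} is $\frac1{2\pi}\int_{-\pi/p}^{\pi/p}$ of a quadratic form in $D$, $Z$ and $E_l:=E(\theta_l)$, $0\le l<p$. We call this form its symbol. Set
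\begin{gather*}
 \varphi_\nu(\theta)=\frac1\nu\sum_{i=1}^\nu e^{\ii ip\theta},\qquad\chi(\theta)=\frac1p\sum_{i=1}^pe^{-\ii i\theta},\qquad\ell(\theta)=\sum_{i<p}\Big(1-\mu-\frac ip\Big)e^{\ii i\theta},\\
 \beta_l=1+u(\theta_l)-(1+u(0))|\varphi_\nu(\theta)|^2\chi(\theta_l),\qquad
 \beta_*=\frac{p+(1+u(0))|\varphi_\nu(\theta)|^2(1-\cos p\theta)}\gamma .
\end{gather*}
We have $\sum_{i<\nu p}e^{\ii i\theta_l}=p\nu\chi(\theta_l)\varphi_\nu(\theta)$ and $e^{\ii\nu p\theta}-1=\nu(1-e^{-\ii p\theta})\varphi_\nu(\theta)$. Hence the symbol of $\sum_n[q_n+\ip{\Gamma^n}{z^n}]$ is
\[
 \sum_{l=0}^{p-1}\Big[\re\ip{E_l}{\overline{\beta_l}D+\overline{\ell(\theta_l)}Z}-\frac{1+2u(\theta_l)}2\|E_l\|^2\Big]-\beta_*\|D\|^2-\frac p\gamma\re\ip{(1-\mu+\mu e^{\ii p\theta})D}{Z}.
\]
Its maximum over $E_0,\ldots,E_{p-1}$ equals
\[
 \Psi_\theta(D,Z):=\sum_{l=0}^{p-1}\frac{\|\overline{\beta_l}D+\overline{\ell(\theta_l)}Z\|^2}{2(1+2u(\theta_l))}-\beta_*\|D\|^2-\frac p\gamma\re\ip{(1-\mu+\mu e^{\ii p\theta})D}{Z}.
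\]
This is a Hermitian form whose scalar coefficients are smooth and $2\pi/p$-periodic in $\theta$. For scalar arguments it satisfies $\Psi_{-\theta}(\overline D,\overline Z)=\Psi_\theta(D,Z)$.

At $\theta=0$ we have $\beta_0=\ell(0)=0$, while $\beta_l=(1+S_l)/2$ and $\ell(2\pi l/p)=(1-e^{2\pi\ii l/p})^{-1}$ for $l\ne0$. The last number has real part $1/2$ and modulus $1/(2\sin(\pi l/p))$. Pairing $l$ with $p-l$ and using \eqref{ident}, we obtain for every $\nu$
\begin{equation}\label{Psi0}
 \Psi_0(D,Z)=\frac{p\delta}2\Big[-\|D\|^2-2\re\ip DZ+\frac{1-\rho^2}{\rho^2}\|Z\|^2\Big].
\end{equation}

\medskip\noindent
{\bf Step 1:} we choose $\nu$ so that $\Psi_\theta(1,0)<0$ for all $\theta$. If $p=2$, take $\nu=1$. Then $u$ is constant and $\sum_l|1-\chi(\theta_l)|^2=3-2\cos2\theta$. Since $\gamma\le1$,
\[
 \Psi_\theta(1,0)=\Psi_0(1,0)+(1+u)(1-\cos2\theta)\Big(\frac{1+u}{1+2u}-\frac1\gamma\Big)\le\Psi_0(1,0)<0 .
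\]
Let $p\ge3$ and $|\theta|\le\pi/p$. Then $|\varphi_\nu|\le1$ and $|\theta\varphi_\nu(\theta)|\le\pi/(p\nu)$. Also, $\chi(\theta_l)=\cO(|\theta|)$ for $l\ne0$, and $(1+u(0))\chi(\theta)=1+u(\theta)+\cO(|\theta|)$. Therefore
\[
 \beta_0=(1+u(\theta))(1-|\varphi_\nu|^2)+\cO(1/\nu),\qquad\beta_l=1+u(\theta_l)+\cO(1/\nu)\quad(l\ne0),
\]
uniformly in $\theta$. As $\beta_*\ge p/\gamma$, inequality \eqref{strict} shows that every large $\nu$ works.

\medskip\noindent
{\bf Step 2:} with $\nu$ fixed, put $\Omega(\theta,\varphi):=(1+\rho)\Psi_\theta\big(1,-\rho\varphi/(1+\rho)\big)$ for complex $|\varphi|\le1$. We choose $\nu'$ so that $\Omega(\theta,\varphi_{\nu'}(\theta))\le0$ for all $\theta$. By \eqref{Psi0},
\[
 \Omega(0,\varphi)=-\frac{p\delta}2\big[\rho|1-\varphi|^2+1-|\varphi|^2\big].
\]
The function $\Omega(\cdot,1)$ is even, so $\partial_\theta\Omega(0,1)=0$. Consequently,
\[
 \Omega(\theta,\varphi)\le-\frac{p\delta\rho}2|1-\varphi|^2+K|\theta|\big(|\theta|+|1-\varphi|\big).
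\]
For $\nu'\ge2$ and $|\theta|\le\pi/p$ we have $|1-\varphi_{\nu'}(\theta)|\ge\kappa\min(\nu'|\theta|,1)$. Indeed, the imaginary part of $\varphi_{\nu'}(\theta)$ has modulus at least $\nu'p|\theta|/\pi$ if $\nu'p|\theta|\le\pi/2$, and otherwise $|\varphi_{\nu'}(\theta)|\le\cos(\pi/8)$. Hence there is $\theta^*>0$ such that the desired inequality holds on $|\theta|\le\theta^*$ for all large $\nu'$. On $\theta^*\le|\theta|\le\pi/p$, the function $\varphi_{\nu'}$ tends to $0$ uniformly, and Step 1 applies.

\medskip\noindent
{\bf Step 3:} the symbol of the left side of \eqref{freq} is at most
\[
 (1+\rho)\Psi_\theta\Big(D,\frac{Z-\rho\varphi_{\nu'}D}{1+\rho}\Big)+\frac{p\delta}\rho\re\ip DZ-\frac{p\delta(1-\rho)}{2\rho^2}\|Z\|^2 .
\]
Write this as $c_1\|D\|^2+\re\ip{D}{c_2Z}+c_3\|Z\|^2$, with smooth $2\pi/p$-periodic functions $c_1,c_2,c_3$. Step 2 says that $c_1\le0$. Substituting \eqref{Psi0} and $\varphi_{\nu'}(0)=1$ gives $c_2(0)=c_3(0)=0$. Since $c_3$ is even, $|c_3|\le K|e^{\ii p\theta}-1|^2$, so its term contributes at most $K\sum_n\|z^{n+p}-z^n\|^2$. The function $c_2/(e^{\ii p\theta}-1)$ is smooth and periodic, so its Fourier coefficients decay faster than any power. The term with $c_2$ thus contributes at most
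\[
 K\sum_{n,n'}(1+|n-n'|)^{-3}\|d^n\|\,\|z^{n'+p}-z^{n'}\| .
\]
Young's inequality and $\omega_n\le(1+|n-n'|)\omega_{n'}$ now give \eqref{freq}.
\end{proof}

We apply this inequality to a weighted piece of the actual trajectory.

\begin{proposition}\label{prop-upper}
For all $n\ge p$, we have $F_n\le KR^2n^{-\rho}$ and $\|x^n\|^2\le KR^2n^{1-\rho}$.
\end{proposition}
\begin{proof}
Let $T=(\nu+\nu'+2)p$ and $N\ge T+p$. All sums without limits run over $p\le n<N$. Put $\xi^n:=x^{n+1}_{j(n)}\in\Y_{j(n)}$ and
\[
 \mathcal E:=R^2+N^\rho(F_{N-T}-F_{N+T})+N^{2\rho-2}\|x^N\|^2 .
\]
Three types of sums will occur:
\begin{itemize}
\item[(i)] the weight $n^\rho$ times $F_n-F_{n+1}$, $\psi_n$, or a product of two increments $d$ or $\eta$;
\item[(ii)] the weight $n^{\rho-1}$ times a product of an increment and a block of an iterate;
\item[(iii)] the weight $n^{\rho-2}$ times the squared norm of a block of an iterate.
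\end{itemize}
All indices in a term are within $T$ of $n$. Shifting the argument of the weight, or of a factor of it, by at most $T$ changes the three weights by $\cO(1)$, $\cO(n^{\rho-2})$ and $\cO(n^{\rho-3})$. By Lemma \ref{lem-run}(a),(c) and $\rho<1$, the sum changes by $\cO(R^2)$; for type (ii) we use the Cauchy--Schwarz inequality and $\sum_{n\ge1}n^{2\rho-3}<\infty$. Each term near the lower limit is $\cO(R^2)$. Each term whose indices lie in $[N-T,N+T)$ is $\cO(\mathcal E)$, by Lemma \ref{lem-run}(a),(c) and Young's inequality. We use these facts whenever we regroup or truncate a sum.

Let $W:=\sum n^\rho(F_{n+1}-F_n)$. Summation by parts and Lemma \ref{lem-run}(a) give
\begin{equation}\label{W1}
 W=N^\rho F_N-\rho\sum n^{\rho-1}F_n+\cO(R^2),\qquad W+\sum n^\rho\psi_n\le\sum n^\rho q_n .
\end{equation}
From $G^n\in\partial_{\epsilon_n}F(x^n)$ we have
\[
 F_n-F_{n+\nu'p}\le-\ip{G^n}{x^{n+\nu'p}-x^n}+\epsilon_n,\qquad F_n\le\ip{G^n}{x^n}+\epsilon_n .
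\]
For $1\le i\le p$, the block $j(n)$ of $x^{n+i}$ is $\xi^n$, and that of $x^{n+i+\nu'p}-x^{n+i}$ is $\nu'\widetilde d^{\,n}$. Sum the two inequalities with the weights $n^\rho/(\nu'p)$ and $n^{\rho-1}$, respectively, and regroup by Lemma \ref{lem-run}(b). This yields
\begin{align}
 -W&\le-\sum n^\rho\ip{\Gamma^n}{\widetilde d^{\,n}}+\sum n^\rho\psi_n+K\mathcal E,\label{W2}\\
 \sum n^{\rho-1}F_n&\le p\sum n^{\rho-1}\ip{\Gamma^n}{\xi^n}+K\mathcal E.\label{W3}
\end{align}
Add $1+\rho$ times the inequality in \eqref{W1} to $\rho$ times \eqref{W2} and $\rho$ times \eqref{W3}. By the identity in \eqref{W1} and $\psi_n\ge0$,
\begin{equation}\label{W4}
 N^\rho F_N\le\sum\Big[(1+\rho)n^\rho q_n-\rho n^\rho\ip{\Gamma^n}{\widetilde d^{\,n}}+\rho p\,n^{\rho-1}\ip{\Gamma^n}{\xi^n}\Big]+K\mathcal E .
\end{equation}

Apply Proposition \ref{prop-freq} to the sequences $n^{\rho/2}d^n$, $n^{\rho/2}\eta^n$ and $z^n=\rho p\,n^{\rho/2-1}\xi^n$ on $p\le n<N$, extended by zero. Since $\xi^{n+p}-\xi^n=d^{n+p}$, the right side of \eqref{freq} is at most
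\[
 K\sum\big[\|d^n\|^2+n^{2\rho-2}\|d^{n+p}\|^2+n^{2\rho-4}\|\xi^n\|^2\big]+K\mathcal E=\cO(\mathcal E).
\]
Combining this with \eqref{W4}, we get
\begin{equation}\label{W5}
 N^\rho F_N\le-p\delta\sum n^{\rho-1}\ip{d^n}{\xi^n}+\frac{p^2\delta(1-\rho)}2\sum n^{\rho-2}\|\xi^n\|^2+K\mathcal E .
\end{equation}
Now $2\ip{d^n}{\xi^n}\ge\|x^{n+1}\|^2-\|x^n\|^2$ and $\|x^n\|^2=\sum_{i=1}^p\|\xi^{n-i}\|^2$. A second summation by parts gives
\[
 2\sum n^{\rho-1}\ip{d^n}{\xi^n}\ge N^{\rho-1}\|x^N\|^2+p(1-\rho)\sum n^{\rho-2}\|\xi^n\|^2-K\mathcal E .
\]
When this is inserted in \eqref{W5}, the sums cancel and leave $N^\rho F_N+\frac{p\delta}2N^{\rho-1}\|x^N\|^2\le K\mathcal E$. For $N\ge N_0(p,\gamma)$, the last term of $\mathcal E$ can be absorbed on the left, so that
\[
 N^\rho F_N+N^{\rho-1}\|x^N\|^2\le KR^2+KN^\rho(F_{N-T}-F_{N+T}).
\]
Let $M\ge N_0$. As $\sum_{N=M}^{2M}(F_{N-T}-F_{N+T})\le2TF_p$, the right side is $\cO(R^2)$ for some $N\in[M,2M]$. Then $F_{2M}\le F_N\le KR^2M^{-\rho}$. Together with the monotonicity of $F_n$ and Lemma \ref{lem-run}(c), this proves the first bound. The second follows from $\|x^M\|\le\|x^N\|+(2MF_M)^{1/2}$.
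\end{proof}

We can now state the main theorem. Its lower bounds rest on a construction that is carried out in the next section.

\begin{theorem}\label{main}
Let $p\ge2$ and $\gamma\in(0,1]$, and let $\rho$ be given by \eqref{rho}. There are constants $K,\kappa>0$, depending only on $p$ and $\gamma$, with the following properties.
\begin{itemize}
\item[(a)] Let $y^*$ be a minimizer of \eqref{prob}, let $\{y^k\}$ be generated by \eqref{GS}, and put $R=\|y^0-y^*\|$. Then for all $k\ge1$ each of the three ratios
\begin{equation}\label{ratios}
 \frac{F(y^k)-F(y^*)}{LR^2k^{-\rho}},\qquad
 \frac{\min_{1\le i\le k}\dist(0,\partial F(y^i))}{LRk^{-(1+\rho)/2}},\qquad
 \frac{\|y^k-y^*\|}{Rk^{(1-\rho)/2}}
\end{equation}
is at most $K$ (for $R=0$ the numerators vanish). If $0\le\alpha_i\le2/k$ and $\sum_{i=1}^k\alpha_i=1$, then $\overline y=\sum_{i=1}^k\alpha_iy^i$ satisfies
\[
 \dist(0,\partial_\epsilon F(\overline y))\le KLRk^{-(1+\rho)/2}\qquad{\rm for}\ \ \epsilon=KLR^2k^{-\rho}.
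\]
\item[(b)] For all $L,R>0$ there is a problem in separable Hilbert spaces with $\vartheta_1=\cdots=\vartheta_p=0$, a minimizer $y^*$ and a point $y^0$ with $\|y^0-y^*\|=R$, such that the three ratios in \eqref{ratios} are at least $\kappa$ for every $k\ge1$.
\item[(c)] For all $L,R>0$ and each $k\ge1$ there are such data in finite dimensions for which the three ratios at this $k$ are at least $\kappa$, and every convex combination $\overline y$ of $y^0,\ldots,y^k$ satisfies, with $\epsilon=\kappa LR^2k^{-\rho}$,
\[
 F(\overline y)-F(y^*)\ge2\epsilon\qquad{\rm and}\qquad\dist(0,\partial_\epsilon F(\overline y))\ge\kappa LRk^{-(1+\rho)/2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Proposition \ref{prop-upper} bounds the first and the third ratio. Let $r^i:=g^{pi}+s^{pi}\in\partial F(y^i)$. By Lemma \ref{lem-run}, $\|r^1\|\le KR$ and $\|r^i\|^2\le K(F(y^{i-1})-F(y^i))$ for $i\ge2$. Hence
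\[
 \sum_{m<i\le2m}\|r^i\|\le\big(KmF(y^m)\big)^{1/2}\le KRm^{(1-\rho)/2}.
\]
Summing over $m=1,2,4,\ldots$ gives $\sum_{i=1}^k\|r^i\|\le KRk^{(1-\rho)/2}$, which bounds the second ratio. Averaging the subgradient inequalities at the points $y^i$ and using the convexity of $F$, we find
\[
 \overline r:=\sum_{i=1}^k\alpha_ir^i\in\partial_{\overline\epsilon}F(\overline y)\qquad{\rm with}\quad\overline\epsilon:=\sum_{i=1}^k\alpha_i\ip{r^i}{y^i-\overline y}.
\]
The bounds just proved give $\|\overline r\|\le KRk^{-(1+\rho)/2}$ and $\overline\epsilon\le KR^2k^{-\rho}$.

(b), (c) Replacing $f(y)$ by $Lt^2f(y/t)$ and $y^0$ by $ty^0$, for a suitable $t>0$, reduces these parts to Proposition \ref{prop-lower}, except for the last inequality of (c). For that inequality, note that $r\in\partial_\epsilon F(\overline y)$ implies $2\epsilon\le F(\overline y)-F(y^*)\le\epsilon+\|r\|\,\|\overline y-y^*\|$. By (a), $\|\overline y-y^*\|\le KRk^{(1-\rho)/2}$, and the claim follows after decreasing $\kappa$.
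\end{proof}

\begin{remark}\label{rem}
{\bf(a)} Equation \eqref{rho} gives $\rho(2,\gamma)=4\sqrt{4-\gamma}/(8-\gamma)$. In particular, $\rho(2,1)=4\sqrt3/7\approx0.9897$, which is hard to tell from $1$ in computations over few sweeps. It also gives $\rho(3,1)=\sqrt{18/19}$. For fixed $\gamma$,
\[
 \rho(p,\gamma)\sim\frac{\pi(2-\gamma)}{\gamma\ln p}\qquad{\rm as}\ p\to\infty .
\]
To see this, let $t=\rho/\sqrt{1-\rho^2}$ and write \eqref{rho} as $\sum_l(S_l-1)=(4/\gamma-2)p+2$. Since $S_l-1\le t/\sin(\pi l/p)$, the sum is at most $(2/\pi+o(1))\,tp\ln p$. Since $S_{p-l}=S_l\ge tp/(\pi l)$, the terms with $\min(l,p-l)\le p/\ln p$ already give at least $(2/\pi+o(1))\,tp\ln p-2p/\ln p$.

\medskip\noindent
{\bf(b)} Suppose that a smooth coupling term is added to the two-block problem of \cite{SP16}, and that each ADMM subproblem linearizes it at the most recent point and adds the proximal term of \eqref{GS}. With a void constraint, this algorithm is \eqref{GS}. By Theorem \ref{main}(c), it has no dimension-free $\cO(1/k)$ bound of the type proved in \cite{SP16}, whatever the weights, the penalty parameter and the dual step-size. The majorized ADMM of \cite{CLST16} is not affected, because it majorizes the coupling term at one common point for both blocks.

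\medskip\noindent
{\bf(c)} There is no conflict with the level-set bounds of \cite{BT13,HWRL17,SH15}. The initial level set in part (b) is unbounded, and the problem in part (c) changes with $k$. We do not estimate how $K$ and $\kappa$ depend on $p$ and $\gamma$. Nor do we determine the exponent for $\gamma>1$, for block-dependent step-sizes, or for exact block minimization.
\end{remark}

\section{Lower estimations of the objective error and the KKT residuals}\label{sec3}

In this section we first prescribe a trajectory and its gradients, and then find a function that produces them. Every block moves along an expanding spiral. During one sweep, the components of its partial gradient along and across the spiral follow a periodic profile. For real $p$-periodic sequences $a=(a_i)$ and $b=(b_i)$ with means $\overline a$ and $\overline b$, and for $0\le m<p$, define
\[
 \Delta_m(a,b):=\sum_{i<m}(a_{-i}-\overline a)-\frac12\sum_{i=1}^p\big[(a_{i+m}-a_i)^2+(b_{i+m}-b_i)^2\big].
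\]
This number will be the leading part of the slack in the smooth convexity inequality between two points that are $m$ block updates apart.

\begin{lemma}\label{lem-profile}
There are real $p$-periodic sequences $a$ and $b$ such that
\[
 a_0=1/\gamma,\quad b_0=0,\quad\overline a=\delta,\quad\overline b=\delta\sqrt{1-\rho^2}/\rho\quad{\rm and}\quad\Delta_m(a,b)=0\ \ {\rm for\ all}\ m .
\]
\end{lemma}
\begin{proof}
For $l=1,\ldots,p-1$, let $t_l=2\pi l/p$, $\sigma_l=\sin(\pi l/p)$, $\widehat a_l=(1+S_l^{-1})/(8p\sigma_l^2)$ and $\widehat b_l=(1-S_l^{-2})^{1/2}/(4p\sigma_l)$. Define
\[
 a_i:=\delta+\sum_l\widehat a_l\big(\cos it_l-\cos(i-1)t_l\big),\qquad b_i:=\sum_l\widehat b_l(1-\cos it_l).
\]
Then $\overline a=\delta$ and $b_0=0$, and $a_0=\delta+\frac1{4p}\sum_l(1+S_l^{-1})=1/\gamma$ by \eqref{ident}. From $\sigma_l^{-1}=(S_l^2-1)^{1/2}\sqrt{1-\rho^2}/\rho$ we get $\overline b=\sum_l\widehat b_l=\delta\sqrt{1-\rho^2}/\rho$. Telescoping and Parseval's identity on $\mathbb Z/p\mathbb Z$ give
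\[
 \Delta_m(a,b)=\sum_l\big[\widehat a_l-p(4\sigma_l^2\widehat a_l^{\,2}+\widehat b_l^{\,2})\big](1-\cos mt_l),
\]
and each bracket is zero.
\end{proof}

Let $w(t)$ be a smooth curve in a Hilbert space, and let $a_i,\zeta_i$ be $p$-periodic with $a_0=1/\gamma$ and $\zeta_0=0$. For $i=1,\ldots,p$, put
\begin{equation}\label{gv}
 g_i(t):=-(a_i+\zeta_i)\big(w(t)-w(t-p)\big)+p\zeta_i\frac{w(t)}t,\qquad v_i(t):=w(t-i)-g_i(t),
\end{equation}
and extend $g_i$ and $v_i$ periodically in $i$. With $\partial_1,\partial_2$ denoting partial derivatives, define
\begin{gather*}
 P_m(s,t):=\sum_{i=1}^p\ip{g_i(s)}{v_{i+m}(t)},\qquad B(s):=-\int_s^\infty\partial_1P_0(r,r)\,dr,\\
 A(t):=P_0(t,t)-B(t),\qquad\Sigma_m(s,t):=A(t)+B(s)-P_m(s,t).
\end{gather*}
The integral will converge for both curves that we use. These definitions imply
\begin{equation}\label{Sigma}
 \Sigma_0(s,t)=\int_s^t\!\!\int_r^t\partial_1\partial_2P_0(r,r')\,dr'\,dr,\qquad\Sigma_m=\Sigma_0+P_0-P_m .
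\end{equation}
Suppose in addition that, for $1\le i\le p$,
\begin{equation}\label{local}
 w(t)-w(t-i)=iw'(t)+\cO(\|w'(t)\|/t),\quad g_i(t)=p\big(-a_iw'(t)+b_iw^\perp(t)\big)+\cO(\|w'(t)\|/t),
\end{equation}
where either $b=0$, or $w^\perp(t)$ is orthogonal to $w'(t)$ and has the same norm. For $0\le m<p$, the representative of $i+m$ in $\{1,\ldots,p\}$ exceeds $i$ by $m$ if $i\le p-m$, and by $m-p$ otherwise. Also, $\sum_i\ip{g_i}{g_i-g_{i+m}}=\frac12\sum_i\|g_{i+m}-g_i\|^2$. Hence \eqref{local} gives
\begin{equation}\label{diag}
 P_0(t,t)-P_m(t,t)=p^2\|w'(t)\|^2\big(\Delta_m(a,b)+\cO(1/t)\big).
\end{equation}

Our first curve is the spiral. Let $h:=(1-\rho)/2$ and $\mathcal G(\tau):=\exp(-h(1-h)\tau^2/2)$. Let $\mathbf e(\tau)\in L^2(\mathbb R)$ be the function $\exp(-h(1-h)(\cdot-\tau)^2)$ divided by its norm, so that $\ip{\mathbf e(\tau)}{\mathbf e(\tau')}=\mathcal G(\tau-\tau')$. With $a$ and $b$ from Lemma \ref{lem-profile}, take
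\begin{equation}\label{spiral}
 w(t):=t^h\mathbf e(\ln t),\qquad\zeta_i:=b_i\sqrt{h/(1-h)} .
\end{equation}

\begin{lemma}\label{lem-spiral}
For the data \eqref{spiral}, all sufficiently large $s,t$ and all $m$, we have $A(t)\ge\kappa t^{-\rho}$ and $|B(s)|\le Ks^{-\rho-1}$. Moreover,
\begin{itemize}
\item[(a)] if $|\ln(t/s)|\le1$, then $\Sigma_0(s,t)\ge0$ and $\Sigma_m(s,t)\ge-Kt^{-\rho-2}$;
\item[(b)] if $|\ln(t/s)|>1$, then $\Sigma_m(s,t)\ge\kappa t^{-\rho}-Ks^{-\rho-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\mathbf e'\perp\mathbf e$ and $\|\mathbf e'\|^2=h(1-h)$. So $\|w'\|^2=\ip{w'}{w/t}=ht^{2h-2}$ and $\|w/t\|^2=t^{2h-2}$. It follows that $w/t=w'+\sqrt{(1-h)/h}\,w^\perp$, with $w^\perp$ as required in \eqref{local}. Since $\|w''\|=\cO(t^{h-2})$, the relations \eqref{local} hold. By \eqref{diag} and Lemma \ref{lem-profile},
\begin{equation}\label{diag2}
 P_0(t,t)-P_m(t,t)=\cO(t^{-\rho-2}).
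\end{equation}

The means of $\zeta_i$ and $a_i+\zeta_i$ are $2h\delta/\rho$ and $\delta/\rho$. In $P_m(s,t)$, replace $w(s)-w(s-p)$ by $pw'(s)$ and $v_{i+m}(t)$ by $w(t)$. With $\tau=\ln(t/s)$ and $c_0=p^2h\delta/\rho$, the result is
\[
 \frac{p^2\delta}\rho s^{h-1}t^h\ip{h\mathbf e(\ln s)-\mathbf e'(\ln s)}{\mathbf e(\ln t)}=c_0t^{-\rho}\Phi(\tau),\quad
 \Phi(\tau):=\big(1-(1-h)\tau\big)e^{(1-h)\tau}\mathcal G(\tau).
\]
Here $\Phi(0)=1$ and $\Phi'(0)=0$. Also $\Phi\le\mathcal G$, because $(1-z)e^z\le1$ for all real $z$. We claim that the remainder $\mathcal R_m:=P_m-c_0t^{-\rho}\Phi(\tau)$ satisfies
\begin{equation}\label{remainder}
 |\partial_1^i\partial_2^{i'}\mathcal R_m(s,t)|\le Kt^{-\rho-1-i-i'}\qquad{\rm for}\ i,i'\in\{0,1\}\ {\rm and\ all}\ s,t\ge2p .
\end{equation}
Indeed, let $\mathcal K(s,t):=\ip{w(s)}{w(t)}=(st)^h\mathcal G(\tau)$. By Taylor's formula with integral remainder, $\mathcal R_m$ is a finite linear combination of averages, over shifts $\sigma,\sigma'\in[0,p]$, of terms
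\[
 s^{-n_1}t^{-n_2}\,\partial_1^{n_3}\partial_2^{n_4}\mathcal K(s-\sigma,t-\sigma')\qquad{\rm with}\quad n_1+n_2+n_3+n_4=2 .
\]
Each differentiation raises $n_1+\cdots+n_4$ by one. Every such term is $\cO(t^{2h-n_1-\cdots-n_4})$, since $s=te^{-\tau}$ and the Gaussian absorbs any polynomial in $\tau$ and any fixed power of $e^\tau$. As $2h-2=-\rho-1$, this proves \eqref{remainder}.

Since $\Phi'(0)=0$, we have $\partial_1P_0(r,r)=\partial_1\mathcal R_0(r,r)$. Thus $B(s)=\cO(s^{-\rho-1})$ and $A(t)=c_0t^{-\rho}+\cO(t^{-\rho-1})$. If $|\tau|>1$, then $P_m(s,t)\le c_0\mathcal G(1)t^{-\rho}+Kt^{-\rho-1}$, and (b) follows from $\mathcal G(1)<1$. If $|\tau|\le1$ and $t$ is large, then \eqref{Sigma} and \eqref{remainder} give
\[
 \Sigma_0(s,t)\ge c_0t^{-\rho}\big(1-\mathcal G(\tau)\big)-K(t-s)^2t^{-\rho-3}\ge\kappa(t-s)^2t^{-\rho-2}.
\]
By \eqref{diag2} and \eqref{remainder}, $|P_0(s,t)-P_m(s,t)|\le K(1+|t-s|)t^{-\rho-2}$. Since $\kappa z^2-K(1+|z|)$ is bounded below, (a) follows.
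\end{proof}

The spiral may violate the inequalities $\Sigma_m\ge0$ and $B\ge0$ by terms of lower order. A second, scalar curve repairs this without changing the exponent. We mark its data by a circle:
\[
 w^\circ(t):=t^{-\rho/4},\qquad a_i^\circ:=\frac1\gamma-\frac{p-i}{2p}>0,\qquad\zeta_i^\circ:=0\qquad(i=1,\ldots,p).
\]

\begin{lemma}\label{lem-aux}
For all sufficiently large $s,t$ and all $m$, we have $A^\circ(t)=\cO(t^{-1-\rho/2})$, $B^\circ(s)\ge\kappa s^{-1-\rho/2}$ and $\Sigma_m^\circ(s,t)\ge0$. Moreover,
\[
 \Sigma^\circ_m(s,t)\ge\kappa(st)^{-1-\rho/4}\ \ {\rm if}\ p\nmid m,\qquad\Sigma_m^\circ(s,t)\ge\kappa s^{-1-\rho/2}\ \ {\rm if}\ t\ge es .
\]
\end{lemma}
\begin{proof}
Here $P_m^\circ(s,t)=J(s)V_m(t)$, where $J(s):=w^\circ(s-p)-w^\circ(s)$ and $V_m:=\sum_ia_i^\circ v^\circ_{i+m}$. The functions $J$, $-J'$, $V_0$ and $-V_0'$ are asymptotic to positive multiples of $t^{-1-\rho/4}$, $t^{-2-\rho/4}$, $t^{-\rho/4}$ and $t^{-1-\rho/4}$, respectively. This gives the bounds for $A^\circ$ and $B^\circ$. It also shows that the integrand $J'(r)V_0'(r')$ in \eqref{Sigma} is positive. So $\Sigma_0^\circ\ge0$, and $\Sigma_0^\circ(s,t)\ge\Sigma_0^\circ(s,es)\ge\kappa s^{-1-\rho/2}$ for $t\ge es$. For $0<m<p$,
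\[
 \Delta_m(a^\circ,0)=\frac{m(p-m)}{4p}-\frac{m(p-m)}{8p}>0 .
\]
Hence \eqref{diag} gives $V_0(t)-V_m(t)\ge\kappa t^{-1-\rho/4}$, and so $P_0^\circ-P_m^\circ\ge\kappa(st)^{-1-\rho/4}$. The second identity in \eqref{Sigma} completes the proof.
\end{proof}

\begin{proposition}\label{prop-lower}
There are separable Hilbert spaces $\Y_j$, a convex function $f\ge0$ with $f(0)=0$ and a $1$-Lipschitz gradient, and a point $y^0$ with $\kappa\le\|y^0\|\le K$, such that \eqref{GS} with $L=1$ and $\vartheta_j=0$ satisfies, for all $k\ge1$,
\begin{equation}\label{lower}
 f(y^k)\ge\kappa k^{-\rho},\qquad\|\nabla f(y^k)\|\ge\kappa k^{-(1+\rho)/2},\qquad\|y^k\|\ge\kappa k^{(1-\rho)/2}.
\end{equation}
For each $k_0\ge1$, there are such data in finite dimensions for which \eqref{lower} holds for $1\le k\le k_0$, and $f\ge\kappa k_0^{-\rho}$ on the affine hull of $y^0,\ldots,y^{k_0}$.
\end{proposition}
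\begin{proof}
Let $\Y_j=L^2(\mathbb R)\times\mathbb R$ for all $j$, and let $n_0$ be a large multiple of $p$. For $n\ge n_0$, define
\[
 x_j^n:=\big(w(n-i),w^\circ(n-i)\big),\qquad g_j^n:=\big(g_i(n),g_i^\circ(n)\big),
\]
where $i\in\{1,\ldots,p\}$ and $i\equiv n+1-j\pmod p$. From $n$ to $n+1$, only the block with $i=p$ changes, and this is the block $j(n)$. By \eqref{gv}, it changes by $-\gamma g^n_{j(n)}$.

Put $v^n:=x^n-g^n$, $A_n:=A(n)+A^\circ(n)$ and $B_n:=B(n)+B^\circ(n)$. For all $n,n'\ge n_0$,
\begin{equation}\label{interp}
 A_n+B_{n'}-\ip{g^{n'}}{v^n}=\Sigma_{n-n'}(n',n)+\Sigma^\circ_{n-n'}(n',n),
\end{equation}
and both sides vanish when $n'=n$. If $n_0$ is large enough, Lemmas \ref{lem-spiral} and \ref{lem-aux} give $A_n\ge\kappa n^{-\rho}$ and $B_n\ge0$. They also show that \eqref{interp} is nonnegative. To check this, let $s=n'$, $t=n$ and $m=n-n'$.

\medskip\noindent
{\bf Case 1:} $|\ln(t/s)|\le1$. If $p$ divides $m$, both terms are nonnegative. Otherwise their sum is at least $\kappa t^{-2-\rho/2}-Kt^{-2-\rho}\ge0$.

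\medskip\noindent
{\bf Case 2:} $|\ln(t/s)|>1$. If $s>t$, the sum is at least $\kappa t^{-\rho}-Kt^{-\rho-1}\ge0$. If $s<t$, it is at least $\kappa s^{-1-\rho/2}-Ks^{-1-\rho}\ge0$.

\medskip
Now define
\begin{equation}\label{fdef}
 \widehat f(v):=\max\Big\{0,\ \sup_{n\ge n_0}\big(\ip{g^n}v-B_n\big)\Big\},\qquad f(y):=\min_{v\in\Y}\Big\{\widehat f(v)+\frac12\|y-v\|^2\Big\}.
\end{equation}
As $\{g^n\}$ is bounded and $B_n\ge0$, the function $\widehat f$ is convex, Lipschitz and nonnegative, with $\widehat f(0)=0$. By \eqref{interp}, $\widehat f(v^n)=A_n$ and $g^n\in\partial\widehat f(v^n)$. Its Moreau envelope $f$ is therefore convex and nonnegative, vanishes at $0$, and has a $1$-Lipschitz gradient. Since $x^n=v^n+g^n$, we get
\[
 \nabla f(x^n)=g^n\qquad{\rm and}\qquad f(x^n)\ge A_n .
\]
So $y^k:=x^{n_0+pk}$ is the sequence generated by \eqref{GS}. The bounds \eqref{lower} follow from $A_n\ge\kappa n^{-\rho}$, $\|g^n\|\ge\|w(n)-w(n-p)\|/\gamma\ge\kappa n^{h-1}$ and $\|w(t)\|=t^h$.

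For the last assertion, keep only the indices $n_0\le n\le n_0+pk_0$, and restrict each $\Y_j$ to the span of the corresponding vectors $x_j^n$ and $g_j^n$. Add to $\Y_1$ a new orthogonal unit vector $\mathbf e_0$, and add $\mathbf e_0$ to all $x^n$ and $v^n$. Let $\varepsilon:=\min\{1,\min_nA_n\}\ge\kappa k_0^{-\rho}$, and include the function $\varepsilon\ip{\mathbf e_0}v$ in the maximum that defines $\widehat f$. Its value at $v^n$ is $\varepsilon\le A_n$, so the argument above still applies. The new envelope satisfies $f(y)\ge\varepsilon\ip{\mathbf e_0}y-\varepsilon^2/2$ for all $y$. On the affine hull of the iterates we have $\ip{\mathbf e_0}y=1$, and hence $f\ge\varepsilon/2$ there.
\end{proof}

The construction also gives $\rho$ a geometric meaning. By Lemma \ref{lem-profile}, the gradient averaged over one sweep makes, in the limit, the angle $\arccos\rho$ with the reverse of the direction of motion. This deflection lets the objective decrease at every step while the iterates move away from the minimizer $0$.

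\begin{thebibliography}{99}

\bibitem{BT13} A. Beck and L. Tetruashvili, On the convergence of block coordinate descent type methods, \emph{SIAM J. Optim.}, 23 (2013), 2037--2060.

\bibitem{BP22} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, \emph{Math. Program.}, 195 (2022), 553--603.

\bibitem{CP15} A. Chambolle and T. Pock, A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions, \emph{SMAI J. Comput. Math.}, 1 (2015), 29--54.

\bibitem{CSYZZ26} K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610, 2026.

\bibitem{CLST16} Y. Cui, X. Li, D. Sun and K.-C. Toh, On the convergence properties of a majorized alternating direction method of multipliers for linearly constrained convex optimization problems with coupled objective functions, \emph{J. Optim. Theory Appl.}, 169 (2016), 1013--1041.

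\bibitem{DeT96} R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, \emph{Adv. Comput. Math.}, 5 (1996), 173--187.

\bibitem{DT14} Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, \emph{Math. Program.}, 145 (2014), 451--482.

\bibitem{GMM16} M. L. N. Gon\c{c}alves, J. G. Melo and R. D. C. Monteiro, Extending the ergodic convergence rate of the proximal ADMM, arXiv:1611.02903, 2016.

\bibitem{HWRL17} M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo, Iteration complexity analysis of block coordinate descent methods, \emph{Math. Program.}, 163 (2017), 85--114.

\bibitem{KGHN25} Y. Kamri, F. Glineur, J. M. Hendrickx and I. Necoara, On the worst-case analysis of cyclic block coordinate descent type algorithms, arXiv:2507.16675, 2025.

\bibitem{KHG22} Y. Kamri, J. M. Hendrickx and F. Glineur, On the worst-case analysis of cyclic coordinate-wise algorithms on smooth convex functions, arXiv:2211.17018, 2022.

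\bibitem{LRP16} L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.}, 26 (2016), 57--95.

\bibitem{LST19} X. Li, D. Sun and K.-C. Toh, A block symmetric Gauss--Seidel decomposition theorem for convex composite quadratic programming and its applications, \emph{Math. Program.}, 175 (2019), 395--418.

\bibitem{LX15} Z. Lu and L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, \emph{Math. Program.}, 152 (2015), 615--642.

\bibitem{MS13} R. D. C. Monteiro and B. F. Svaiter, Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers, \emph{SIAM J. Optim.}, 23 (2013), 475--507.

\bibitem{ST13} A. Saha and A. Tewari, On the nonasymptotic convergence of cyclic coordinate descent methods, \emph{SIAM J. Optim.}, 23 (2013), 576--601.

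\bibitem{SP16} L. Shen and S. Pan, Weighted iteration complexity of the sPADMM on the KKT residuals for convex composite optimization, arXiv:1611.03167, 2016.

\bibitem{SH15} R. Sun and M. Hong, Improved iteration complexity bounds of cyclic block coordinate descent for convex problems, arXiv:1512.04680, 2015.

\bibitem{SY16} R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, arXiv:1604.07130, 2016.

\bibitem{THG17} A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, \emph{Math. Program.}, 161 (2017), 307--345.

\bibitem{TY09} P. Tseng and S. Yun, A coordinate gradient descent method for nonsmooth separable minimization, \emph{Math. Program.}, 117 (2009), 387--423.

\bibitem{ZF68} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control}, 6 (1968), 89--108.

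\end{thebibliography}
\end{document}
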